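# The exact price of clipping in high-dimensional Hüsler–Reiss variogram estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Segers estimate the variogram matrix of a Hüsler–Reiss model from observations clipped from below at a level $-c$. We determine how accurate any estimator based on such observations can be. The loss is the squared relative Frobenius error. The $d\times d$ variogram has entries at most $g$, the eigenvalues of its covariance form on contrasts are at least $\lambda_d\to0$, and a $d$-variate second-order condition makes the bias negligible. First the sample size and then $d$ tend to infinity. With known margins and $k$ exceedances per margin, the minimax risk is asymptotic to $2\Phi(\sqrt g/2)\,e^{g/2-c}\,d^2/k$, however fast $\lambda_d$ decays. Clipped ranks give the same constant if $\lambda_d\ge d^{-\alpha}$ for some $\alpha<1$. They cannot give even the order $d^2/k$ if $\lambda_d\le d^{-\alpha}$ for some $\alpha>1$. The maximal risk of the clipped moment estimators is at least of order $\lambda_d^{-2}d^2/k$.

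## 1 Introduction

An observation that is extreme in one variable is often unremarkable in others. Limit models for threshold exceedances may describe these moderate components poorly, so it is common to record only that they lie below some level. This protects against bias but discards information. In high dimensions most exceedances can have many clipped components, and it is not clear how much information is left.

We study this question for the model of Hüsler and Reiss (1989), whose parameter is a variogram matrix $\Gamma$. The standard estimator is the empirical variogram (Engelke and Volgushev, 2022; Engelke et al., 2021), which does not clip. Hu and Segers (2026) clip the standardized data at $-c$ and estimate each entry of $\Gamma$ from a bivariate moment. They prove asymptotic normality, and their simulations show a smaller bias and a larger variance than for the empirical variogram. This leaves open how much of the extra variance is forced by clipping and how much is due to the choice of estimator.

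Clipping is the same operation as the censoring in the likelihood of Wadsworth and Tawn (2014). Its cost has been evaluated for families with few parameters by Huser et al. (2016) and Thibaud and Opitz (2015). The latter also found by simulation that pairwise methods lose more for smooth processes. For unrestricted matrices, the closest results we know concern censored Gaussian vectors (Wu et al., 2019; Bhattacharyya et al., 2025). They are finite-sample bounds for pairwise estimators, and the sample size they require grows with the square of the condition number. We know of no earlier minimax bound for an unrestricted variogram under clipping.

We find the exact asymptotic cost in the relative Frobenius loss. Consider variograms with entries at most $g$, whose smallest eigenvalue may tend to zero as $d$ grows. With known margins, the minimax risk of clipped estimators, multiplied by $k/d^2$, converges to $e^{-c}\,\Pi(g)$, where
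$$\Pi(g)=2\Phi(\sqrt g/2)\,e^{g/2}.\tag{1.1}$$
The limit is taken first in the sample size and then in $d$, in the regime where the bias is negligible. Thus neither dimension nor ill-conditioning can make the cost of clipping unbounded. Ranks attain the same constant down to eigenvalues $d^{-\alpha}$ with $\alpha<1$, and fail to for $\alpha>1$. The maximal risk of the clipped moment estimators grows at least like the inverse square of the smallest eigenvalue. In this loss they can therefore be improved by an unbounded factor, using the same clipped ranks.

The proof identifies the least favourable situation. It is a monotone pattern of missing data in the sense of Anderson (1957): an observation with $N$ unclipped components reveals only the first $N$ or so coordinates of a latent Gaussian vector. We construct variograms that come arbitrarily close to this pattern, and we prove a spectral inequality showing that no variogram is asymptotically worse.

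Section 2 recalls the model and the clipped moment estimators. Section 3 defines the estimation problem, Section 4 states the results, and Section 5 discusses them. The proofs are in Appendix A.

**Notation.** Put $V=\{1,\dots,d\}$ with $d\ge2$. Operations on vectors act componentwise, and $y^+=y\vee0$. A contrast is a vector whose entries sum to zero. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm or cardinality, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes constants that depend only on $g$. Finally, $B=\exp\sqrt{g\log d}$, so that $B=d^{o(1)}$.

## 2 Background

### 2.1 The Hüsler–Reiss model

Let $\mathcal M$ be the set of symmetric matrices $\Gamma=(\gamma_{ij})$ with zero diagonal and $v^\top\Gamma v<0$ for every nonzero contrast $v$. For $\Gamma\in\mathcal M$ there are affinely independent points $a_1,\dots,a_d$ in a Euclidean space with $\gamma_{ij}=|a_i-a_j|^2$. The exponent measure $\Lambda=\Lambda_\Gamma$ is the image of $e^{-u}\,du\otimes N(0,I)(dx)$, $u\in\mathbb R$, under
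$$y_i=u+a_i\cdot x-|a_i|^2/2,\qquad i\in V.\tag{2.1}$$
Completing the square shows that, for each $i$,
$$(y_i,x)\ \text{ is distributed according to }\ e^{-t}\,dt\otimes N(a_i,I).\tag{2.2}$$
The measure $\Lambda$ depends on the points only through $\Gamma$. Its normalized restriction to $\mathcal L=\{y:y\not\le0\}$ is the Hüsler–Reiss multivariate generalized Pareto distribution. We use the standard formula $\Lambda(y_i\vee y_j>0)=2\Phi(\sqrt{\gamma_{ij}}/2)$.

### 2.2 Clipped moment estimators

Let $X_1,\dots,X_n$ be independent copies of a random vector with continuous margins $F_i$. Let $\hat F_i(z)=(n+1)^{-1}\sum_t1\{X_{ti}\le z\}$ and
$$Y_{ti}=\log\frac{k}{n\{1-F_i(X_{ti})\}},\qquad \hat Y_{ti}=\log\frac{k}{n\{1-\hat F_i(X_{ti})\}}.$$
Fix $c\ge0$ and $\ell\in\{1,2\}$, and put
$$\omega(z,z')=\{(z+c)^+\}^\ell\,1\{z'\ge0\}+\{(z'+c)^+\}^\ell\,1\{z\ge0\}.$$
The estimator $\hat\Gamma^{M,\ell}$ of Hu and Segers (2026) equates $k^{-1}\sum_t\omega(\hat Y_{ti},\hat Y_{tj})$ to $2e^{(\ell)}(\gamma_{ij}):=\int\omega(y_i,y_j)\,d\Lambda$. The derivative $\dot e^{(\ell)}$ is continuous and negative on $(0,\infty)$.

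Let $W$ be Gaussian white noise with intensity $\Lambda$. Their limit theorem (Theorem 4.8 there) can be written as
$$\sqrt k\,(\hat\gamma^{M,\ell}_{ij}-\gamma_{ij})\ \xrightarrow{d}\ \frac{W\{\omega(y_i,y_j)-\chi(y_i)-\chi(y_j)\}}{2\dot e^{(\ell)}(\gamma_{ij})},\tag{2.3}$$
jointly in $i\ne j$. The function $\chi$ accounts for the ranks and depends only on $(\gamma_{ij},c,\ell)$. We use (2.3) only under Assumption 4.1 and only for laws whose joint tail is exactly Hüsler–Reiss, so that no bias arises.

## 3 Estimators based on clipped observations

### 3.1 Loss and minimax risk

For a symmetric matrix $\Delta$ with zero diagonal, put $\Sigma(\Delta)=\frac12(\Delta_{id}+\Delta_{jd}-\Delta_{ij})_{i,j<d}$ and
$$\|\Delta\|_\Gamma=\big|\Sigma(\Gamma)^{-1/2}\,\Sigma(\Delta)\,\Sigma(\Gamma)^{-1/2}\big|.$$
Our loss is $\|\hat\Gamma-\Gamma\|_\Gamma^2$, the relative Frobenius loss familiar from covariance estimation. It does not depend on the choice of $d$ as the root. To first order it equals the corresponding loss for $\Sigma(\Gamma)^{-1}$, the matrix used in extremal graphical models (Engelke and Hitz, 2020).

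For $0<\lambda\le g/2$, consider the compact set
$$\mathcal M_d(g,\lambda)=\Big\{\Gamma\in\mathcal M:\ \max_{i,j}\gamma_{ij}\le g,\ \ -\tfrac12v^\top\Gamma v\ge\lambda|v|^2\text{ for all contrasts }v\Big\}.$$
Fix $K,\xi>0$, which may depend on $d$. Let $\mathcal P_d(g,\lambda)$ be the set of laws $P$ with continuous margins for which some $\Gamma\in\mathcal M_d(g,\lambda)$ satisfies
$$\big|q^{-1}P\{1-F_i(X_{1i})<qe^{-z_i},\ i\in I\}-\Lambda_\Gamma(y_i>z_i,\ i\in I)\big|\le Kq^\xi\tag{3.1}$$
for all nonempty $I\subset V$, $z\ge0$ and $0<q\le1/d$. Hu and Segers impose a condition of this type on pairs only. Our upper bounds need it for all $I$. Our lower bounds use only laws for which the left side of (3.1) is zero.

The asymptotic maximal risk of a sequence of estimators is
$$r_d(\hat\Gamma;g,\lambda)=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_d(g,\lambda)}\mathbb E_P\min\{k\|\hat\Gamma-\Gamma\|_\Gamma^2,\ M\}.$$
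Let $\mathcal R_d(g,\lambda)$ be its infimum over all estimators that are functions of $(Y_t\vee(-c))_{t\le n}$. Let $\hat{\mathcal R}_d(g,\lambda)$ be its infimum over all functions of $(\hat Y_t\vee(-c))_{t\le n}$. The second class contains $\hat\Gamma^{M,1}$ and $\hat\Gamma^{M,2}$.

As a benchmark, take $k$ unclipped draws from $\Lambda$ restricted to $\{y_d>0\}$. The empirical variogram rooted at $d$ then amounts to a Gaussian sample covariance matrix, and its asymptotic risk is $d(d-1)$.

### 3.2 Information and multivariate moments

Replacing $k$ by $ke^c$ adds $c$ to $Y_t$ and $\hat Y_t$ and multiplies the risk by $e^c$. We may therefore take $c=0$, provided that $k$ is allowed to be real.

Choose the points $a_i$ in $\mathbb R^{d-1}$, with the origin at the centre of the smallest ball containing them. This centre lies in their convex hull, and Jung's theorem gives $|a_i|^2\le g/2$. The map (2.1) is then a bijection, with inverse
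$$u=\sum_iw_i(y_i+|a_i|^2/2),\qquad x=\sum_ib_i(y_i+|a_i|^2/2).$$
Here $w$ is a probability vector, $\sum_ib_i=0$, $\sum_ia_ib_i^\top=I$ and $w_i+b_i\cdot a_j=1\{i=j\}$. The vector $w$ is the least-mass direction $v_0^*$ of Hentschel et al. (2026).

For $z\in\mathbb R^{d-1}$, the contrast $v_i=b_i\cdot z$ satisfies $-\frac12v^\top\Gamma v=|\sum_iv_ia_i|^2=|z|^2$. Hence $\sum_i(b_i\cdot z)^2\le|z|^2/\lambda$ on $\mathcal M_d(g,\lambda)$. By duality,
$$\Big|\sum_iv_ib_i\Big|^2\le|v|^2/\lambda,\qquad v\in\mathbb R^d.\tag{3.2}$$

For a symmetric matrix $H$, put $\Delta(H)_{ij}=(a_i-a_j)^\top H(a_i-a_j)$. This parametrizes all perturbations of $\Gamma$, and $\|\Delta(H)\|_\Gamma=|H|$. If the points are instead placed in a larger space, then $\|\Delta(H)\|_\Gamma=|P_0HP_0|$, where $P_0$ projects onto the span of their differences.

Put $\epsilon_i=a_i^\top Ha_i/2$. In the coordinates $(u,x)$, the measure $\Lambda_{\Gamma+\Delta(H)}$ has density $\exp(-u-\sum_iw_i\epsilon_i)$ times the $N(0,I+H)$ density at $x+\sum_i\epsilon_ib_i$. The score at $H=0$ is therefore
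$$s=\tfrac12\Big\{xx^\top-I-\sum_i(w_i+b_i\cdot x)\,a_ia_i^\top\Big\}.\tag{3.3}$$

A bar denotes conditional expectation given $y^+$ under the finite measure $\Lambda|_{\mathcal L}$, extended by zero outside $\mathcal L$. The information in the clipped data and the efficient influence function are
$$J=\int\bar s\otimes\bar s\,d\Lambda,\qquad f^*=J^{-1}\bar s.$$
The operator $J$ acts on symmetric $(d-1)\times(d-1)$ matrices, and Proposition 4.2 shows that it is invertible. By (2.2) and (3.3), $\mathbb E(s\mid y_i)=0$. Since $y_i$ is observed whenever it is positive,
$$\mathbb E(f^*\mid y_i=t)=0\qquad\text{for almost all }t>0.\tag{3.4}$$

Our estimators match moments of smooth approximations to $f^*$. Let $\mathcal F$ be the linear span of the products $\prod_{i\in I}\varphi_i(y_i)$, where $I\ne\emptyset$, $\varphi_i=0$ on $(-\infty,0]$ and $\varphi_i'\in C_c^\infty(0,\infty)$. The effect of ranks on the moment of $f\in\mathcal F$ is described by
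$$Tf(y)=\sum_iT_if(y_i),\qquad T_if(t)=\int\partial_if(y)\,e^{y_i}\,1\{y_i<t\}\,d\Lambda.$$
Lemma A.2 extends $T$ to square-integrable functions of $y^+$. We write $\|\cdot\|_\Lambda$ for the norm of $L^2(\Lambda)$.

## 4 Minimax risk and efficiency

Throughout, $g>0$ and $c\ge0$ are fixed.

**Assumption 4.1.** For each $d$, the sequence $k=k(n)$ satisfies $k\to\infty$ and $k=o(n^{2\xi/(2\xi+1)})$.

The first result bounds the inverse information, with no condition on the eigenvalues of $\Gamma$.

**Proposition 4.2.** *For every $\Gamma\in\mathcal M$ with entries at most $g$,*
$$\|J^{-1}\|_{\rm op}\le CB,\qquad \operatorname{tr}J^{-1}\le\Pi(g)\,d(d+1)+CB^3d^{3/2}.$$

The leading constant is attainable, and no estimator can improve on it.

**Theorem 4.3 (known margins).** *Let Assumption 4.1 hold. For all $d\ge2$ and $0<\lambda\le g/2$,*
$$\mathcal R_d(g,\lambda)\le e^{-c}\{\Pi(g)\,d(d+1)+CB^3d^{3/2}\}.$$
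*For every positive sequence $\lambda_d\to0$,*
$$\lim_{d\to\infty}d^{-2}\,\mathcal R_d(g,\lambda_d)=2\Phi(\sqrt g/2)\,e^{g/2-c}.$$

The next proposition controls the additional variance due to ranks.

**Proposition 4.4.** *If $\lambda\ge1/d$ and $\Gamma\in\mathcal M_d(g,\lambda)$, then $\|Tf^*\|_\Lambda^2\le CB\,d^{3/2}\lambda^{-1/2}\log d$.*

**Theorem 4.5 (ranks).** *Let Assumption 4.1 hold and let $\lambda_d\to0$ be positive.*

*(i) If $\lambda_d\ge d^{-\alpha}$ for some $\alpha<1$ and all large $d$, then*
$$\lim_{d\to\infty}d^{-2}\,\hat{\mathcal R}_d(g,\lambda_d)=2\Phi(\sqrt g/2)\,e^{g/2-c}.$$

*(ii) For $d\ge4$ and $\lambda\le g/16$, we have $\hat{\mathcal R}_d(g,\lambda)\ge e^{-c}d/(CB^2\lambda)$. In particular, if $\lambda_d\le d^{-\alpha}$ for some $\alpha>1$ and all large $d$, then $d^{-2}\hat{\mathcal R}_d(g,\lambda_d)\to\infty$.*

Finally, we compare the clipped moment estimators with this optimum.

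**Theorem 4.6 (clipped moments).** *Let Assumption 4.1 hold. There are $\kappa,\lambda_0>0$, depending only on $g$ and $c$, such that for $\ell=1,2$, $d\ge8$ and $\lambda\le\lambda_0$,*
$$r_d(\hat\Gamma^{M,\ell};g,\lambda)\ge\kappa\,d^2/\lambda^2.$$

For example, let $\lambda_d=d^{-\alpha}$ with $0<\alpha<1$. Both clipped moment estimators then have a maximal risk larger than that of the best clipped rank estimator by a factor of order at least $d^{2\alpha}$.

## 5 Concluding remarks

The constant $e^{-c}\Pi(g)$ quantifies the variance side of the choice of $c$. In the worst case and for large $d$, clipped data match the unclipped benchmark of Section 3.1 exactly when
$$c\ge g/2+\log\{2\Phi(\sqrt g/2)\}.$$
For the level $e^{-c}=1/4$ used by Hu and Segers, the constant is about $1.03$ at $g=2$ and about $116$ at $g=11$. Our results do not conflict with their simulations, which concern entrywise errors and include bias.

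The cost is finite because of the radial variable $u$, which occasionally lifts almost all components above the clipping level. For a clipped Gaussian vector, $u$ is frozen. Inequality (A.5) then shows that the information about a positive fraction of the latent coordinates can be made arbitrarily small.

We let $n\to\infty$ before $d\to\infty$, and we do not determine how large $k$ must be in terms of $d$. The optimal estimators involve $d$-variate integrals, and we make no claim about their computational cost. We also leave open the limiting constant for fixed $\lambda$ and the boundary case $\alpha=1$ for ranks.

## A Lemmas and proofs

We take $c=0$ except in the proof of Theorem 4.6. For functions of $x$ alone, $\mathbb E$ and $\|\cdot\|_r$ refer to the standard normal law. Put
$$\tau_i=|a_i|^2/2-a_i\cdot x,\qquad N=\#\{i:y_i>0\},\qquad G=\exp\max_i|a_i\cdot x|.$$
Let $\tau_{(1)}\le\dots\le\tau_{(d)}$ be the ordered values. Then $N\ge j$ if and only if $u>\tau_{(j)}$.

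Whenever $\max_i|a_i|^2\le g/2$, we have $\mathbb EG^r\le2d\,e^{r^2g/4}$. Taking $r=4+2\sqrt{(\log d)/g}$ gives
$$\|G\|_4\le CB,\qquad e^{|\tau_i|}\le CG,\qquad \int_{\mathcal L}|F(x)|\,d\Lambda=\mathbb E\big(|F|e^{-\tau_{(1)}}\big)\le CB\|F\|_2.\tag{A.1}$$

### A.1 Lemmas

Let $h(x)=(1,\ x,\ (xx^\top-I)/\sqrt2)$. The map $v\mapsto\langle v,h\rangle$, with symmetric matrix part, is an isometry onto the space $\mathcal Q$ of polynomials of degree at most two with norm $\|\cdot\|_2$. This space has dimension $D=d(d+1)/2$. The first lemma bounds the total missing information, in the sense of Louis (1982).

**Lemma A.1.** *There is a function $F_0(x)\ge0$ with $\|F_0\|_2\le Cd^{3/2}$ such that, on $\mathcal L$,*
$$\overline{|h-\bar h|^2}\le\tfrac12(d^2-N^2)+\bar F_0.$$

*Proof.* Choose $i$ with $y_i>0$. By (2.2), conditioning on $y^+$ imposes $N-1$ independent affine equations and $d-N$ affine inequalities on $x\sim N(a_i,I_{d-1})$. A normal law with identity covariance, conditioned on a convex set, has covariance at most the identity (Brascamp and Lieb, 1976). Hence the conditional covariance $\Omega$ of $x$ satisfies $\operatorname{tr}\Omega\le d-N$. It follows that $|\bar x|^2\ge N+\overline{|x|^2}-d$, and so
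$$|\bar x|^4\ge2N|\bar x|^2-N^2\ge N^2+2N\big(\overline{|x|^2}-d\big).$$
On the other hand,
$$\overline{|h-\bar h|^2}=\operatorname{tr}\Omega+\tfrac12\big\{\overline{|x|^4}-|\bar x\bar x^\top+\Omega|^2\big\}\le d+\tfrac12\big\{\overline{|x|^4}-|\bar x|^4\big\}.$$
The claim follows with $F_0=d+\frac12\big||x|^4-d^2\big|+d\,\big||x|^2-d\big|$. The bound on $\|F_0\|_2$ follows from the moments of the chi-squared distribution. ∎

Let $\mathcal H\subset L^2(\Lambda)$ consist of the functions of $y^+$ that vanish outside $\mathcal L$. Put $\eta_i=b_i\cdot(x-a_i)$. Given $y_i$, this variable is centred normal with variance $|b_i|^2$.

**Lemma A.2.** *The space $\mathcal F$ is dense in $\mathcal H$, and $T$ extends to a bounded operator on $\mathcal H$. For $f\in\mathcal H$, we have $T_if=0$ on $(-\infty,0]$ and, for almost all $t>0$,*
$$T_if(t)=\mathbb E(f\mid y_i=t)+\int f\,\eta_i\,e^{y_i}1\{y_i<t\}\,d\Lambda.\tag{A.2}$$

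*Proof.* The closure of $\mathcal F$ contains the indicators of the sets $\{y_i>z_i,\ i\in I\}$ with $z\ge0$. These sets form a generating $\pi$-system, and $1_{\mathcal L}$ is a linear combination of their indicators. This proves density.

Let $p$ be the Lebesgue density of $\Lambda$. By (2.2), $\partial_i(e^{y_i}p)=-\eta_ie^{y_i}p$. Integration by parts gives (A.2) for $f\in\mathcal F$.

In $L^2(e^{-t}dt)$, the first term of (A.2) has norm at most $\|f\|_\Lambda$. The second equals $\int_0^\infty\psi(t-z)\,dz$, where $\psi(t)=\mathbb E(f\eta_i\mid y_i=t)$ has norm at most $|b_i|\,\|f\|_\Lambda$. Translation by $z$ multiplies this norm by $e^{-z/2}$. By Minkowski's inequality, $T_i$ has norm at most $1+2|b_i|$. Formula (A.2) extends by continuity. ∎

The next lemma is a version, for smooth functions and varying laws, of the usual rank expansion (Einmahl et al., 2012).

**Lemma A.3.** *Let Assumption 4.1 hold, and let $P_n\in\mathcal P_d(g,\lambda)$ have variograms $\Gamma_n\to\Gamma$. If the components of $f$ lie in $\mathcal F$, then under $P_n$,*
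$$\sqrt k\Big\{\frac1k\sum_tf(Y_t)-\int f\,d\Lambda_{\Gamma_n}\Big\}\xrightarrow{d}W(f),\qquad \sqrt k\Big\{\frac1k\sum_tf(\hat Y_t)-\int f\,d\Lambda_{\Gamma_n}\Big\}\xrightarrow{d}W(f-Tf).$$

*Proof.* Write $\prod_{i\in I}\varphi_i(y_i)=\int1\{y_I>z\}\prod_i\varphi_i'(z_i)\,dz$. Then (3.1) gives $(n/k)\,\mathbb Ef(Y_1)=\int f\,d\Lambda_{\Gamma_n}+o(k^{-1/2})$. Since $\mathcal F$ is an algebra of bounded functions, the covariances converge, and the Lindeberg theorem gives the first limit.

Put $W_{ni}(z)=\sqrt k\,(k^{-1}\sum_t1\{Y_{ti}\ge z\}-e^{-z})$. The law of this univariate tail empirical process does not depend on $P_n$. On compact intervals it converges to a continuous process. Uniformly over $Y_{ti}$ in such an interval,
$$\hat Y_{ti}-Y_{ti}=-k^{-1/2}e^{Y_{ti}}W_{ni}(Y_{ti})+O_P(1/k).$$
Take an interval that contains the supports of all $\varphi_i'$ in its interior. By monotonicity, with probability tending to one, components outside it give the same value of $\varphi_i$ before and after ranking. Only $O_P(k)$ observations have a component inside it. Taylor's formula therefore gives
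$$\frac1{\sqrt k}\sum_t\{f(\hat Y_t)-f(Y_t)\}=-\sum_i\frac1k\sum_t\partial_if(Y_t)\,e^{Y_{ti}}W_{ni}(Y_{ti})+o_P(1).$$
By tightness, $W_{ni}$ is with high probability uniformly close to one of finitely many smooth functions. The product of $\partial_if$ with a smooth function of $y_i$ lies in $\mathcal F$. Hence the first limit allows us to replace each average over $t$ by the integral against $\Lambda$. The right side becomes
$$-\sqrt k\Big\{\frac1k\sum_tTf(Y_t)-\int Tf\,d\Lambda\Big\}+o_P(1).$$
Here $Tf\in\mathcal F$ is a sum of univariate functions, so it has the same integral under $\Lambda$ and $\Lambda_{\Gamma_n}$. Apply the first limit to $f-Tf$. ∎

**Lemma A.4.** *Under Assumption 4.1, with suprema over $\mathcal M_d(g,\lambda)$,*
$$\mathcal R_d(g,\lambda)\le\sup\operatorname{tr}J^{-1},\qquad \hat{\mathcal R}_d(g,\lambda)\le\sup\big(\operatorname{tr}J^{-1}+\|Tf^*\|_\Lambda^2\big).$$

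*Proof.* We treat ranks; for known margins, delete $T$. Let $R$ be the second supremum and fix $\delta>0$. By (3.4), $f^*$ is orthogonal to $Tf^*$, so $\|f^*-Tf^*\|_\Lambda^2\le R$.

Fix $\Gamma_0\in\mathcal M_d(g,\lambda)$, and approximate its $f^*$ in $L^2(\Lambda_{\Gamma_0})$ by a function $f$ with components in $\mathcal F$. The map $m(\Gamma)=\int f\,d\Lambda_\Gamma$ is continuously differentiable. In the coordinate $H$, its derivative at $\Gamma_0$ is $\int f\otimes\bar s\,d\Lambda$, which tends to the identity as $f\to f^*$. By Lemma A.2, we can choose $f$ so that this derivative is invertible and
$$\int\|\dot m(\Gamma)^{-1}(f-T_\Gamma f)\|_\Gamma^2\,d\Lambda_\Gamma<R+\delta\tag{A.3}$$
at $\Gamma=\Gamma_0$. By continuity, (A.3) holds on an open neighbourhood $O\subset\mathcal M$ of $\Gamma_0$, on which $m$ is a diffeomorphism.

Let $\hat\Gamma_O$ be the solution in $O$ of $m(\Gamma)=k^{-1}\sum_tf(\hat Y_t)$, or $\Gamma_0$ if there is none. Suppose $\Gamma_n\to\Gamma\in O$. By Lemma A.3 and the delta method, $\sqrt k(\hat\Gamma_O-\Gamma_n)$ has a centred normal limit. Its mean squared norm is the left side of (A.3).

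Cover $\mathcal M_d(g,\lambda)$ by finitely many such sets $O_j$. Take continuous weights $\pi_j\ge0$, compactly supported in $O_j$, that sum to one near $\mathcal M_d(g,\lambda)$. Define
$$\hat\Gamma=\sum_j\pi_j(\tilde\Gamma)\,\hat\Gamma_{O_j}.$$
The pilot $\tilde\Gamma$ matches the moments of $\varphi(y_i)\varphi(y_{i'})\in\mathcal F$, for one nonzero nondecreasing $\varphi$. These moments are continuous and strictly decreasing in $\gamma_{ii'}$, so the pilot is consistent by Lemma A.3.

Along any sequence $P_n$ with $\Gamma_n\to\Gamma$, the weights converge in probability to the constants $\pi_j(\Gamma)$. Those with $\Gamma\notin O_j$ vanish with probability tending to one. By joint convergence and convexity, the limit of $\sqrt k(\hat\Gamma-\Gamma_n)$ has mean squared norm at most $R+\delta$. Compactness and a subsequence argument give $r_d(\hat\Gamma;g,\lambda)\le R+\delta$. ∎

For the lower bounds, let $P_\Gamma$ coincide with $\Lambda_\Gamma$ on $\{y:\max_iy_i>\log d\}$, a set of mass at most one. Spread the remaining mass with a density over the complement. Then $1-F_i(z)=e^{-z}$ for $z\ge\log d$, and the left side of (3.1) vanishes. We use two reductions.

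**(R1)** For large $n$, the vectors $Y_t\vee(-2)$ that are not entirely clipped form a binomial point process, whose intensity is the corresponding image of $k\Lambda_\Gamma$. Its total variation distance from the Poisson process with that intensity is $O(k/n)$, because $d_{TV}\{\mathrm{Bin}(n,q),\mathrm{Poi}(nq)\}\le q$ (Barbour and Hall, 1984). The labels $t$ can be restored by randomization.

**(R2)** Fix $\delta>0$. With probability tending to one, each margin has more than $k+1$ values $Y_{ti}>-\delta$. On that event, $(\hat Y_t^+)_{t\le n}$ is determined by the ordering of these values within each margin.

**Lemma A.5.** *Let $\theta\mapsto\Gamma_\theta\in\mathcal M_d(g,\lambda)$ be defined near the origin of a Euclidean space, with derivative $\dot\Gamma$ at zero. Let the finite measures $\mu_\theta$ be differentiable in quadratic mean at zero, with score $\dot l$ and information $\mathcal J=\int\dot l\,\dot l^\top d\mu_0$. Suppose that, for every fixed $\vartheta$ and $\theta=\vartheta/\sqrt k$, the law of $\hat\Gamma$ under $P_{\Gamma_\theta}$ can be reproduced up to $o(1)$ in total variation from a Poisson process with intensity $k\mu_\theta$, by a randomized rule that does not depend on $\vartheta$. Then, for every $\delta>0$,*
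$$r_d(\hat\Gamma;g,\lambda)\ge\mathbb E\|\dot\Gamma Z\|_{\Gamma_0}^2,\qquad Z\sim N\big(0,(\mathcal J+\delta I)^{-1}\big).$$
*Moreover, $\operatorname{Cov}Z\preceq I/\delta$ and $\mathbb EZ_j^2\ge1/(\mathcal J_{jj}+\delta)$.*

*Proof.* The process can be obtained by superposing and thinning $\lceil k\rceil$ independent Poisson processes with intensity $\mu_\theta$. Attach an independent $N(\theta,I/\delta)$ vector to each. This gives a sample from a model that is differentiable in quadratic mean, with nonsingular information $\mathcal J+\delta I$.

In such a model, the local asymptotic maximal risk for a bowl-shaped loss is at least the expected loss of $\dot\Gamma Z$ (van der Vaart, 1998, Theorem 8.11). Apply this to $\min(\|\cdot\|_{\Gamma_0}^2,M)$, use the continuity of $\Gamma\mapsto\|\cdot\|_\Gamma$, and let $M\to\infty$. The last assertion uses $(A^{-1})_{jj}\ge1/A_{jj}$ for positive definite $A$. ∎

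We now construct the least favourable block. Fix $\sigma>0$ and an integer $r\ge2$, and put $m=r^2$. Split $\{1,\dots,m\}$ into $r$ groups of size $r$, and let $E$ be the $m\times r$ membership matrix. Choose $v_1,\dots,v_{m-r}\in\mathbb R^m$ such that $[E,v_1,\dots,v_{m-r}]$ and all square submatrices of $[v_1,\dots,v_{m-r}]$ are invertible. A generic choice works. For $0<\varepsilon\le1$, let $a_1,\dots,a_m$ be the rows of
$$A=[\sigma E,\ \varepsilon v_1,\ \varepsilon^2v_2,\ \dots,\ \varepsilon^{m-r}v_{m-r}].\tag{A.4}$$
Write $x=(x^\circ,\zeta)\in\mathbb R^r\times\mathbb R^{m-r}$ and define $y$ by (2.1). For fixed $u$, put $\hat\zeta_l=\mathbb E(\zeta_l\mid x^\circ,y^+)$, and then set
$$\iota_l=\int e^{-u}\,\mathbb E\hat\zeta_l^2\,du.$$

**Lemma A.6.** *We have*
$$\liminf_{r\to\infty}\ \liminf_{\varepsilon\to0}\ m^{-2}\sum_{l,l'\le m-r}\frac1{\iota_{l\vee l'}}\ \ge\ \Pi(2\sigma^2).$$

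*Proof.* Fix $r$ and $u$. Let $S=\{i:y_i>0\}$, and let $S_0$ be the same set at $\varepsilon=0$, which is a function of $x^\circ$. Put $\mathcal E=\{S\ne S_0\}$. Then $\mathbb P(\mathcal E)\to0$ as $\varepsilon\to0$.

Let $Q$ be the orthogonal projection onto the row space of $(\varepsilon^lv_{l,i})_{i\in S_0,\,l\le m-r}$. If $0<|S_0|<m-r$, multiply this matrix from the left by the inverse of its first $|S_0|$ columns. The result is $[I,O(\varepsilon)]$. Hence $Q_{ll}\to0$ whenever $l>|S_0|$.

Let $\mathcal G_0$ be generated by $(x^\circ,Q\zeta)$, and let $\mathcal G$ be generated by $\mathcal G_0$, $\mathcal E$ and $\zeta1_{\mathcal E}$. The pair $(x^\circ,y^+)$ is $\mathcal G$-measurable. Given $\mathcal G_0$, the variable $\zeta'=\zeta_l-(Q\zeta)_l$ is centred normal with variance at most one. With $\pi=\mathbb P(\mathcal E\mid\mathcal G_0)$, the Cauchy–Schwarz inequality gives $\mathbb E(\zeta'1_{\mathcal E^c}\mid\mathcal G_0)^2\le\pi(1-\pi)$. On $\mathcal E^c$, we have $\mathbb E(\zeta'\mid\mathcal G)=\mathbb E(\zeta'1_{\mathcal E^c}\mid\mathcal G_0)/(1-\pi)$. Therefore
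$$\mathbb E\{\mathbb E(\zeta'\mid\mathcal G)^2\}\le\mathbb E\{(\zeta'^2+1)1_{\mathcal E}\}\le3\,\mathbb P(\mathcal E)^{1/2}.$$
By orthogonality, $\mathbb E\hat\zeta_l^2\le\mathbb EQ_{ll}+3\,\mathbb P(\mathcal E)^{1/2}$, and so
$$\limsup_{\varepsilon\to0}\mathbb E\hat\zeta_l^2\le\mathbb P(|S_0|\ge l).\tag{A.5}$$
The same inequality gives $\mathbb E\hat\zeta_l^2\le4\,\mathbb P(S\cup S_0\ne\emptyset)^{1/2}$. This bound has Gaussian decay as $u\to-\infty$, uniformly in $\varepsilon\le1$. We may therefore integrate (A.5) against $e^{-u}du$.

Put $\tau_j^\circ=\sigma^2/2-\sigma x_j^\circ$ for $j\le r$. Since $|S_0|=r\,\#\{j:\tau_j^\circ<u\}$, we obtain
$$\limsup_{\varepsilon\to0}\iota_l\le\mathbb E\exp\big(-\tau^\circ_{(\lceil l/r\rceil)}\big).$$
Let $r\to\infty$ and $l/m\to\rho\in(0,1)$. The order statistic converges in probability to the $\rho$-quantile $t_\rho$ of $N(\sigma^2/2,\sigma^2)$. The expectation converges to $e^{-t_\rho}$, because $\exp(-\tau^\circ_{(j)})\le j^{-1}\sum_ie^{-\tau_i^\circ}$ is bounded in $L^2$ when $j/r\to\rho$. By Fatou's lemma, the limit in the statement is at least
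$$\int_0^1\!\!\int_0^1\exp(t_{\rho\vee\rho'})\,d\rho\,d\rho'=\mathbb Ee^{\tau_1^\circ\vee\tau_2^\circ}=2\Phi(\sigma/\sqrt2)\,e^{\sigma^2}=\Pi(2\sigma^2).\qquad∎$$

### A.2 Proofs of propositions and theorems

**Proof of Proposition 4.2.** Let $\nu_1\le\dots\le\nu_D$ be the eigenvalues of the form $q\mapsto\int\bar q^2\,d\Lambda$ on $\mathcal Q$, with orthonormal eigenfunctions $q_l$. By (3.3), $\|\langle s,H\rangle\|_2^2\ge|H|^2/2$. By the Courant–Fischer theorem, the $l$th smallest eigenvalue of $J$ is at least $\nu_l/2$. It therefore suffices to bound $1/\nu_1$ and $\sum_l1/\nu_l$.

*Step 1: the smallest eigenvalue.* On $\{N=d\}$ we have $\bar q=q$. Hypercontractivity gives $\|q\|_4\le3\|q\|_2$ on $\mathcal Q$ (Janson, 1997, Theorem 5.10). For $\|q\|_2=1$, the Cauchy–Schwarz inequality and (A.1) yield
$$\int\bar q^2\,d\Lambda\ge\mathbb E(q^2e^{-\tau_{(d)}})\ge\frac1{\mathbb E(q^2e^{\tau_{(d)}})}\ge\frac1{CB}.$$
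Thus $1/\nu_1\le CB$.

*Step 2: comparison with a monotone pattern.* Put $L_j=\Lambda(N\ge j)=\mathbb Ee^{-\tau_{(j)}}$ and $L_{d+1}=0$. We claim that, for all $t>0$,
$$\sum_{l=1}^D(t-\nu_l)^+\le\sum_{j=1}^dj\,(t-L_j)^++CBd^{3/2}.\tag{A.6}$$
For $t>L_1$, the right side has slope $D$ and the left side has slope at most $D$. So we may assume $t\le L_1$.

Choose $j_0$ with $L_{j_0+1}\le t\le L_{j_0}$. Let $\psi$ be a convex combination of $1\{N\ge j_0\}$ and $1\{N\ge j_0+1\}$ with $\int\psi\,d\Lambda=t$. Then $\psi$ is a function of $y^+$, and $\int\psi1\{N<j\}\,d\Lambda=(t-L_j)^+$ for all $j$. Also,
$$\nu_l\ge\int\psi\,\bar q_l^2\,d\Lambda=\int\psi\,q_l^2\,d\Lambda-\int\psi\,(q_l-\bar q_l)^2\,d\Lambda.$$
Put $F_1=\sum_{l:\nu_l<t}q_l^2$, whose mean is its number of terms. Summing over these $l$ gives
$$\sum_l(t-\nu_l)^+\le\int\psi\,(\mathbb EF_1-F_1)\,d\Lambda+\int\psi\,|h-\bar h|^2\,d\Lambda.\tag{A.7}$$

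The function $F_1$ is the squared norm of an orthogonal projection of $h$, so $|\nabla F_1|^2\le4|h|^2(1+2|x|^2)$. The Gaussian Poincaré inequality gives $\operatorname{Var}F_1\le Cd^3$. By (A.1), the first integral in (A.7) is at most $CBd^{3/2}$.

Next, $\frac12(d^2-N^2)\le\sum_{j\le d}j\,1\{N<j\}$. By Lemma A.1 and (A.1), the second integral is at most $\sum_jj(t-L_j)^++CBd^{3/2}$. This proves (A.6).

*Step 3: the trace.* For $\nu>0$, we have $\int_0^\infty2t^{-3}(t-\nu)^+dt=1/\nu$. Multiply (A.6) by $2t^{-3}$ and integrate over $t>\nu_1$. With Step 1, this gives
$$\sum_l\frac1{\nu_l}\le\sum_j\frac j{L_j}+CB^3d^{3/2}.$$
By Jensen's inequality,
$$\sum_j\frac j{L_j}\le\sum_jj\,\mathbb Ee^{\tau_{(j)}}=\sum_{i\le i'}\mathbb Ee^{\tau_i\vee\tau_{i'}}.$$
Finally, $e^{\tau_i}\le e^{g/2}\exp(-a_i\cdot x-|a_i|^2/2)$. Replacing $x$ by $-x$ shows that
$$\mathbb Ee^{\tau_i\vee\tau_{i'}}\le e^{g/2}\Lambda(y_i\vee y_{i'}>0)\le\Pi(g).$$
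Hence $\operatorname{tr}J^{-1}\le2D\,\Pi(g)+CB^3d^{3/2}$. ∎

**Proof of Theorem 4.3.** The upper bound follows from Proposition 4.2 and Lemma A.4.

For the lower bound, fix $\sigma^2<g/2$, $r$ and a small $\varepsilon$. Let the $a_i$ be the rows of the $d\times d$ block-diagonal matrix formed from $\lfloor d/m\rfloor$ copies of (A.4) and a remaining block $\sigma I$. As $\varepsilon\to0$, each squared distance tends to $0$ or $2\sigma^2$. So for small $\varepsilon$, independent of $d$, the resulting $\Gamma$ has entries below $g$. The smallest singular value of the matrix is bounded away from zero uniformly in $d$. Hence $\Gamma$ is interior to $\mathcal M_d(g,\lambda_d)$ for large $d$.

Write $\zeta_{\beta l}$ for the coordinate $\zeta_l$ in block $\beta$. Let $H_\theta$ be the symmetric matrix whose free entries $\theta$ link $\zeta_{\beta l}$ and $\zeta_{\beta'l'}$ for $\beta<\beta'$, with all other entries zero. Put $\Gamma_\theta=\Gamma+\Delta(H_\theta)$. Since $a_i^\top H_\theta a_i=0$, the measure $\Lambda_{\Gamma_\theta}$ is the image of $e^{-u}du\otimes N(0,I+H_\theta)$ under the unchanged map (2.1).

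Restrict this product measure to $\{y\in\mathcal L\}$. Let $\mu_\theta$ be its image under the map that records $u$, $y^+$ and the vector $x^\circ$ of every block. Before taking the image, the densities are smooth in $\theta$ with Gaussian domination, and the scores are $\zeta_{\beta l}\zeta_{\beta'l'}$. Taking an image preserves differentiability in quadratic mean and replaces scores by their conditional expectations (van der Vaart, 1998, Lemma 25.34).

At $\theta=0$ the blocks are independent given $u$, so the scores of $\mu_\theta$ are $\hat\zeta_{\beta l}\hat\zeta_{\beta'l'}$. As $\mathbb E\hat\zeta_l^2\le1$, the corresponding diagonal entry of $\mathcal J$ is at most
$$\int e^{-u}\,\mathbb E\hat\zeta_l^2\ \mathbb E\hat\zeta_{l'}^2\,du\le\iota_{l\vee l'}.$$

By (R1), Lemma A.5 applies to every clipped estimator. Let $e$ be a unit vector orthogonal to all $a_i-a_j$. Then $\|\Delta(H)\|_\Gamma^2\ge|H|^2-2|He|^2$. Each coordinate of $H_Ze$ is a linear form in $Z$ of norm at most one, so $\mathbb E|H_Ze|^2\le d/\delta$. It follows that
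$$\mathcal R_d(g,\lambda_d)\ge\lfloor d/m\rfloor\big(\lfloor d/m\rfloor-1\big)\sum_{l,l'\le m-r}\frac1{\iota_{l\vee l'}+\delta}-\frac{2d}\delta.$$
Divide by $d^2$ and let $d\to\infty$. Then let $\delta\to0$, $\varepsilon\to0$, $r\to\infty$ and $\sigma^2\uparrow g/2$, in this order. Lemma A.6 gives $\liminf_dd^{-2}\mathcal R_d(g,\lambda_d)\ge\Pi(g)$. ∎

**Proof of Proposition 4.4.** Put $U_i=T_if^*$. By (3.4), the first term in (A.2) vanishes for $f^*$. Since $\int f^*\otimes f^*\,d\Lambda=J^{-1}$, Proposition 4.2 gives
$$\Big|\int f^*\phi\,d\Lambda\Big|^2\le CB\,\|\phi\|_\Lambda^2\qquad\text{for all real-valued }\phi\in L^2(\Lambda).\tag{A.8}$$
We split $U_i$ into a local average and a remainder. Let $M=1+\sqrt{d/\lambda}$ and $\tilde U_i(t)=M\int_t^{t+1/M}U_i$ for $t>0$.

*Step 1: the remainder.* We have $\int\eta_i^2e^{2y_i}1\{t\le y_i<t'\}\,d\Lambda=|b_i|^2(e^{t'}-e^t)$. By (A.2), (A.8) and (3.2),
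$$|U_i(t)-\tilde U_i(t)|^2\le CB\,e^t/(\lambda M).\tag{A.9}$$

*Step 2: the local averages.* For a univariate function $\psi$, put
$$\partial_i^*\psi=-p^{-1}\partial_i\{p\,\psi(y_i)\}=(1+\eta_i)\psi(y_i)-\psi'(y_i).$$
Let $\psi_t(z)=e^z\min\{1,(1-M(z-t))^+\}$. Averaging (A.2) over $[t,t+1/M]$ gives $\tilde U_i(t)=\int f^*\,\partial_i^*\psi_t\,d\Lambda$.

Since $\partial_i\eta_j=b_i\cdot b_j$, integration by parts gives
$$\int\partial_i^*\psi\ \partial_j^*\tilde\psi\,d\Lambda=\int\big\{b_i\cdot b_j\,\psi(y_i)\tilde\psi(y_j)+1\{i=j\}\,\psi'(y_i)\tilde\psi'(y_i)\big\}\,d\Lambda.$$
This holds for smooth compactly supported functions. It extends to the $\psi_t$ by approximating them and their derivatives in $L^2(e^{-z}dz)$. For $S\subset V$ and $t_i>0$, (3.2) now yields
$$\Big\|\sum_{i\in S}\partial_i^*\psi_{t_i}\Big\|_\Lambda^2\le\sum_{i\in S}\int\big(\psi_{t_i}'^2+\lambda^{-1}\psi_{t_i}^2\big)e^{-z}dz\le C(M+\lambda^{-1})\sum_{i\in S}e^{t_i}.$$
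Combine this with (A.8) and (A.9). As $1/d\le\lambda\le g/2$,
$$\Big|\sum_{i\in S}U_i(t_i)\Big|^2\le CB\Big(M+\frac1\lambda+\frac d{\lambda M}\Big)\sum_{i\in S}e^{t_i}\le CB\sqrt{d/\lambda}\,\sum_{i\in S}e^{t_i}.$$

*Step 3: integration.* Take $S=\{i:y_i>0\}$ and $t_i=y_i\wedge t_0$, where $t_0=7\log d$. Since $\int_0^\infty e^{t\wedge t_0}e^{-t}dt=t_0+1$,
$$\Big\|\sum_iU_i(y_i\wedge t_0)\Big\|_\Lambda^2\le CB\,d^{3/2}\lambda^{-1/2}\log d.$$
It remains to remove the cap $t_0$. By (3.2) and (3.3), $|s|\le C(|x|^2+\sqrt d+d|x|)$, so $\mathbb E(|s|^2\mid y_i)\le Cd^3$. For almost all $t>0$, the Cauchy–Schwarz and Jensen inequalities give
$$|U_i'(t)|^2=|\mathbb E(f^*\eta_i\mid y_i=t)|^2\le\lambda^{-1}\|J^{-1}\|_{\rm op}^2\,\mathbb E(|s|^2\mid y_i=t)\le CB^2d^4.$$
Thus $\sum_i\{U_i(y_i)-U_i(y_i\wedge t_0)\}$ has squared norm at most $CB^2d^6e^{-t_0}\le C$. ∎

The last two proofs share an example. For $\lambda\le g/16$, put $\sigma^2=g/8$, $\varepsilon^2=\lambda$ and
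$$A_\square=\begin{pmatrix}\sigma&0&\sigma&\varepsilon\\-\sigma&0&\sigma&\varepsilon\\0&\sigma&\sigma&-\varepsilon\\0&-\sigma&\sigma&-\varepsilon\end{pmatrix}.$$
Let $a_1,\dots,a_d$ be the first $d$ rows of the block-diagonal matrix with $\lceil d/4\rceil$ copies of $A_\square$, and let $\Gamma^\square$ be their variogram. The columns of $A_\square$ are orthogonal, with squared norms at least $4\lambda$. Also, $|a_i|^2\le g/2$ and $\gamma_{ij}\le5g/8$. Hence $\Gamma^\square$ is interior to $\mathcal M_d(g,\lambda)$.

Let $e_{\beta1},\dots,e_{\beta4}$ be the coordinate vectors of block $\beta$. For each of the $\lfloor d/4\rfloor$ complete blocks, $e_{\beta1}$ and $e_{\beta4}$ lie in the span of the differences $a_i-a_j$. Below, $\beta$ ranges over the complete blocks.

**Proof of Theorem 4.5.** (i) Proposition 4.4 gives $\|Tf^*\|_\Lambda^2\le d^{(3+\alpha)/2+o(1)}=o(d^2)$. The upper bound now follows from Lemma A.4 and Proposition 4.2.

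By (R2), a clipped rank estimator agrees, with probability tending to one, with a function of $(Y_t\vee(-\delta))_{t\le n}$. This holds uniformly in $P$, because the marginal counts are binomial. Theorem 4.3 at clipping level $\delta$ gives the lower bound $e^{-\delta}\Pi(g)$. Let $\delta\to0$.

(ii) We hide a change of variogram behind a change of marginal scales, as Hoff et al. (2014) do for Gaussian copulas. Starting from $\Gamma^\square$, put
$$z_\theta=\sigma^{-1}\sum_\beta\theta_\beta e_{\beta1},\qquad\delta_i=a_i\cdot z_\theta,\qquad a_i(\theta)=\frac{a_i}{1+\delta_i}.$$
Let $\Gamma_\theta$ be the variogram of the points $a_i(\theta)$. Under $\Lambda_{\Gamma_\theta}$,
$$y_i':=(1+\delta_i)\big(y_i+|a_i(\theta)|^2/2\big)-|a_i|^2/2=u+a_i\cdot x'-|a_i|^2/2,\qquad x'=x+uz_\theta.$$
Thus $y'$ is a fixed function of $(u,x')$. Let $\mu_\theta$ be the restriction of $e^{-u}du\,N(uz_\theta,I)(dx')$ to $\{\max_iy_i'>-1\}$.

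For $\theta=O(k^{-1/2})$, the map $y_i\mapsto y_i'$ is increasing, and $\{y_i>-1/2\}\subset\{y_i'>-1\}\subset\{y_i>-2\}$ for large $k$. By (R1) and (R2), the clipped ranks can be reproduced from the Poisson process with intensity $k\mu_\theta$, without knowing $\theta$.

The densities of $\mu_\theta$ are smooth in $\theta$, and their information is finite and continuous by dominated convergence. So the family is differentiable in quadratic mean, with scores $u\,x'_{\beta1}/\sigma$, and Lemma A.5 applies. By (A.1),
$$\mathcal J_{\beta\beta}=\sigma^{-2}\,\mathbb E\Big(x_{\beta1}^2\int_{\tau_{(1)}-1}^\infty u^2e^{-u}du\Big)\le C\,\mathbb E(x_{\beta1}^2G^2)\le CB^2.$$

The derivative of $\Gamma_\theta$ is $\dot\Gamma\theta=\Delta(H)$, where $H$ is block diagonal with blocks $-\theta_\beta(Q+Q^\top)$ and
$$Q=A_\square^{-1}\operatorname{diag}(1,-1,0,0)\,A_\square.$$
Direct calculation gives $Q_{41}=\sigma/(2\varepsilon)$ and $Q_{14}=\varepsilon/\sigma$. Therefore
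$$\|\dot\Gamma\theta\|^2_{\Gamma^\square}\ge2\sum_\beta(e_{\beta1}^\top He_{\beta4})^2\ge\frac{\sigma^2}{2\lambda}|\theta|^2.$$
Lemma A.5 with $\delta=1$ gives $\hat{\mathcal R}_d(g,\lambda)\ge d/(CB^2\lambda)$. ∎

**Proof of Theorem 4.6.** Take $P=P_{\Gamma^\square}$ and write $\hat\Gamma^{M,\ell}-\Gamma^\square=\Delta(H)$, with $H$ supported on the span of the differences. In each complete block put $v=(1,1,-1,-1)$, so that $\sum_{i\in\beta}v_ia_i=4\varepsilon e_{\beta4}$. For $\beta\ne\beta'$,
$$S_{\beta\beta'}:=\sum_{i\in\beta,\,j\in\beta'}v_iv_j\,(\hat\gamma_{ij}^{M,\ell}-\gamma_{ij})=-32\lambda\,e_{\beta4}^\top He_{\beta'4}.$$
Consequently,
$$\|\hat\Gamma^{M,\ell}-\Gamma^\square\|_{\Gamma^\square}^2\ge(32\lambda)^{-2}\sum_{\beta\ne\beta'}S_{\beta\beta'}^2.\tag{A.10}$$

All entries between different blocks equal $\gamma_*=g/2+2\lambda$. Since $v$ is a contrast, the terms $\chi$ in (2.3) cancel, and
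$$\sqrt k\,S_{\beta\beta'}\xrightarrow{d}\frac{W(f)}{2\dot e^{(\ell)}(\gamma_*)},\qquad f=\sum_{i\in\beta,\,j\in\beta'}v_iv_j\,\omega(y_i,y_j).$$
The variance $\int f^2d\Lambda$ involves only eight components and does not depend on $d$. By Fatou's lemma in the variables $(u,x)$, its lower limit as $\varepsilon\to0$ is at least its value at $\varepsilon=0$.

That value is positive. At $\varepsilon=0$, each of the two blocks has the form $(t+z_1,\ t-z_1,\ t+z_2,\ t-z_2)$, and the six parameters have a positive joint density. On a nonempty open set, the first component of each block is positive and the other three are below $-c$. On this set $f>0$.

Hence the limiting variance of $\sqrt k\,S_{\beta\beta'}$ is bounded below for $\lambda\le\lambda_0$, by a positive constant depending only on $g$ and $c$. The sum in (A.10) has at least $d^2/64$ terms when $d\ge8$. Joint weak convergence, followed by $M\to\infty$ in the definition of $r_d$, completes the proof. ∎
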